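\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Robustness in Residue Number Systems\\ with Any Number of Moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An integer can be reconstructed from noisier remainders if its dynamic range is reduced. For two moduli, Xiao, Xia and Huo obtained every level of this trade-off from the Euclidean algorithm. For more moduli, the known exact descriptions search through the range, which takes time exponential in the bit length of the moduli. This paper extends the two-modular theorem to any $L$ integer moduli not exceeding $M$, without co-primality assumptions. We prove that the trade-off has at most $(L+1)2^L\log M$ levels, and we compute all of them exactly in time $2^{O(L)}(\log M)^{O(1)}$. After a precomputation of the same cost, reconstruction at any level takes $2^{O(L)}$ arithmetic operations, however large the moduli are. We then show that some pairwise co-prime moduli have at least $2^L L^{-c}\log M$ levels whenever $\log M\geq L^c$, where $c$ is an absolute constant. The level bound is therefore sharp up to a polynomial factor in $L$. Computing a single dynamic range is NP-hard, and the exponent $O(L)$ is optimal for this task under the exponential time hypothesis. Finally, we extend the reconstruction algorithm to integer errors with arbitrary non-uniform bounds. There the exact range is computed in time $L^{O(L)}(\log M)^{O(1)}$, and in time $2^{O(L)}(\log M)^{O(1)}$ when the bounds are small relative to the moduli.
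\end{abstract}

\begin{IEEEkeywords}
Chinese remainder theorem, dynamic range, lattices, residue number systems, robust reconstruction.
\end{IEEEkeywords}

\section{Introduction}

The Chinese remainder theorem (CRT) identifies a nonnegative integer below the least common multiple (lcm) of several moduli from its remainders. In phase unwrapping and in frequency estimation from undersampled signals, the remainders are measured, so each of them carries a small error. The aim is then to recover the folding integers, i.e., the quotients of the unknown by the moduli, because they give an estimate that is as accurate as the measurements. One needs to know over which range this is possible at a given error level, and how much computation it takes.

For the full range, closed-form and multi-stage algorithms were given in \cite{WX,XXW}. Parhami \cite{Parhami} observed for two moduli that a shorter range tolerates larger errors. Xiao, Xia and Huo \cite[Theorem 2]{XXH} made this exact. Their trade-off is a staircase with one level for each step of the Euclidean algorithm. Thus there are only logarithmically many levels, all of them can be computed quickly, and each comes with a reconstruction algorithm. For more than two moduli, \cite{XXH} uses a cascade of two groups of moduli, which yields only sufficient conditions.

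Exact criteria for $L$ moduli were found later. H.~Xiao, Huang, Ye and G.~Xiao \cite{XHYX} expressed the robustness bound as a minimum over all integers in the range. For an error bound $\tau$, their decoder stores about $(2\tau)^L$ entries. They obtained a recursion only for $L=2$, and remarked that the general case consists of $L(L-1)/2$ entangled two-modular problems. Guo and Xia \cite{GX} recently allowed a separate error bound for each remainder. Their criterion is a minimum over pairs of folding integer vectors, and their decoder searches the range for a consistent integer. The cost of these exact methods is exponential in the bit length of the moduli, already for $L=3$. The different question of how to choose the moduli is studied in \cite{Sel}.

In this paper, we extend the theorem of \cite{XXH} to arbitrary integer moduli $m_1,\ldots,m_L\leq M$ and determine how the cost grows with $L$. The results are as follows.
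\begin{enumerate}
\item The trade-off has at most $(L+1)2^L\log M$ levels, and all of them can be computed in time $2^{O(L)}(\log M)^{O(1)}$. After precomputation, the folding integers are found with $2^{O(L)}$ arithmetic operations over the whole dynamic range of any level (Theorem \ref{th:main}). For fixed $L$, this means polynomial time for the trade-off and a constant number of operations for reconstruction.
\item For $\log M\geq L^{c}$, the largest possible number of levels is $2^{L+O(\log L)}\log M$ (Theorem \ref{th:levels}). This is an analogue for $L$ moduli of Lam\'e's theorem on the length of the Euclidean algorithm.
\item When $L$ is part of the input, a single dynamic range is NP-hard even to approximate. Under the exponential time hypothesis (ETH), it cannot be computed in time $2^{o(L)}(\log M)^{O(1)}$ (Theorem \ref{th:range}). By a recent result on lattices \cite{KL}, reconstruction is not possible in polynomial time either, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem \ref{th:dec}).
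\item In the integer error model of \cite{GX}, reconstruction after precomputation takes $2^{O(L)}$ operations for every vector of error bounds, and the exact range is computable in polynomial time for fixed $L$ (Theorem \ref{th:nonuni}).
\end{enumerate}

Several of our tools come from earlier work. Lattices have been applied to noisy remainders in \cite{SS,LWWM}. The pigeonhole argument in our upper bound is modeled on that of Lagarias for best simultaneous approximations \cite{Lag82}. Our search routine combines the Voronoi cell method of Micciancio and Voulgaris \cite{MV} with the enumeration method of Dadush, Peikert and Vempala \cite{DPV}. Related approximation and congruence problems were shown to be NP-hard in \cite{Lag85,ER,DJK}. The idea of approximating a general lattice by a lattice of a special form appears in \cite{PS,SVC,Martin,VanL}. Our lower bounds rest on a version of it in which one set of co-prime moduli reproduces a given lattice at $k$ different scales, while the bit length grows only linearly in $k$.

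Section \ref{sec:pre} states the problem and the known results that we use. Section \ref{sec:main} proves the main theorem, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:non} treats non-uniform error bounds. Section \ref{sec:con} concludes.

\textit{Notations:} Logarithms are to base two, $|a|_b$ is the remainder of $a$ modulo $b$, and $\one$ is the all-one vector. We write $\|\cdot\|$ for the maximum norm and its operator norm, and $\|\cdot\|_2$ for the Euclidean norm. The \emph{spread} of a vector is $\rho(y)=\max_i y_i-\min_i y_i$. Time is measured in bit operations. An arithmetic operation is an addition, subtraction, multiplication, division, comparison or rounding. All implied constants are absolute.

\section{Preliminaries}\label{sec:pre}

Let $L\geq2$, and let $m_1,\ldots,m_L$ be integers in $[2,M]$, in any order. Put $\mu=\min_i m_i$ and $\Omega=\lcm(m_1,\ldots,m_L)$. For an integer $N\geq0$, write
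\[
N=n_im_i+r_i,\qquad 0\leq r_i<m_i,
\]
where the $n_i$ are the folding integers. Let $r(N)=(r_1,\ldots,r_L)$. Knowing the folding integers is the same as knowing the vector
\[
y(N)=N\one-r(N)=(n_1m_1,\ldots,n_Lm_L),
\]
which belongs to the lattice $\Lambda=m_1\Z\times\cdots\times m_L\Z$.

We observe $\tilde r=r(N)+e$, where $0\leq\tilde r_i<m_i$. Until Section \ref{sec:non}, the errors are real numbers subject to
\begin{equation}\label{eq:cond}
-\frac{\delta}{2}\leq e_i-e_l<\frac{\delta}{2}\qquad\mbox{for all }1\leq i<l\leq L.
\end{equation}
This holds in particular if $|e_i|\leq\tau<\delta/4$ for all $i$. The \emph{dynamic range} $D(\delta)$ is the largest integer $D$ such that $\tilde r$ determines $y(N)$ whenever $0\leq N<D$ and (\ref{eq:cond}) holds. We always take $0<\delta\leq\mu$. Unless all moduli are equal, a larger $\delta$ leaves only the trivial range $\mu$, since the observation $r(\mu)/2$ can then come from both $0$ and $\mu$. The \emph{number of levels} $J$ is the number of distinct values of $D(\delta)$ for $0<\delta\leq\mu$.

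\subsection{The Two-Modular Theorem}

In our notation, the result to be extended reads as follows.

\begin{proposition}[{\cite[Theorem 2]{XXH}}]\label{pr:two}
Let $L=2$ and $m_1<m_2$, with $m_1\nmid m_2$. Put $\delta_{-1}=m_2$, $\delta_0=m_1$ and $\delta_j=|\delta_{j-2}|_{\delta_{j-1}}$. For each $j\geq1$ with $\delta_j>0$,
\[
D(\delta_j)=\min\bigl(m_1(1+\ddot n_{1,j}),\,m_2(1+\ddot n_{2,j})\bigr),
\]
where the integers $\ddot n_{i,j}$ are given by the explicit formulas of \cite[Lemma 6]{XXH}. The folding integers can be determined by a search in two sets of sizes $1+\ddot n_{1,j}$ and $1+\ddot n_{2,j}$.
\end{proposition}

\subsection{Results on Lattices and Integers}

\begin{proposition}\label{pr:tools}
The following statements hold, and all algorithms in them are deterministic.
\begin{enumerate}
\item[(a)] \cite{LLL,Babai} A reduced basis of a rational lattice of full rank in $\R^L$ can be computed in polynomial time. Given this basis and its Gram--Schmidt vectors, the nearest-plane algorithm uses $O(L^2)$ arithmetic operations. It returns a lattice point whose Euclidean distance to a given target is at most $2^{L/2}$ times the smallest possible.
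\item[(b)] \cite{MV} A point of such a lattice that is closest to a rational target in the Euclidean norm can be found in time $2^{O(L)}$ times a polynomial in the input length.
\item[(c)] \cite{KB} The Hermite and Smith normal forms of an integer matrix, with their unimodular transformations, can be computed in polynomial time.
\item[(d)] \cite{Kannan} The feasibility of an integer linear program in $n$ variables can be decided in time $n^{O(n)}$ times a polynomial in the input length.
\item[(e)] \cite{Iwaniec} There is a constant $C$ such that, for every integer $n\geq2$, every interval of length $C\log^2n$ contains an integer co-prime to $n$.
\end{enumerate}
\end{proposition}

The next result is used only in Theorem \ref{th:dec}.

\begin{proposition}[\cite{KL}]\label{pr:bdd}
There is a constant $\epsilon_0>0$ for which the following problem is NP-hard under randomized polynomial-time reductions. Given a basis of a rational lattice of rank $n$, and a target within distance $\lambda/n^{\epsilon_0}$ of the lattice, find the closest lattice point. Here $\lambda$ is the minimum distance of the lattice, and all distances are in the maximum norm.
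\end{proposition}

Instances of bounded rank are easy by Proposition \ref{pr:tools}(d). Hence the problem remains hard when $n^{\epsilon_0}$ is replaced by any constant greater than $2$.

\section{Robust Remaindering with Any Number of Moduli}\label{sec:main}

We first express the dynamic range as a minimum over $\Lambda$ and count the levels. We then show that a rescaled copy of $\Lambda$ has few points in any bounded region, which leads to both algorithms. The first lemma is essentially \cite[Corollary 3 and Remark 3]{XHYX}. We include a proof for condition (\ref{eq:cond}).

\begin{lemma}\label{lem:range}
For $0<\delta\leq\mu$,
\begin{equation}\label{eq:min}
D(\delta)=\min\{\|y\|:\ y\in\Lambda\setminus\{0\},\ \rho(y)<\delta\}.
\end{equation}
The only minimizers are $\pm y(D(\delta))$, and $r(D(\delta))$ has a zero entry.
\end{lemma}
\begin{proof}
Let $D$ be the minimum in (\ref{eq:min}). It exists because $\Omega\one$ is feasible. Let $y$ be a minimizer, with its sign chosen so that $\max_iy_i=D$. Then $0\leq D-y_i<\delta\leq m_i$ for all $i$. Hence $y=y(D)$, and $r(D)=D\one-y$ has a zero entry.

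Suppose that $N,N'\in[0,D)$ give the same observation, with errors $e,e'$ satisfying (\ref{eq:cond}). The vector
\[
y(N)-y(N')=(N-N')\one+e-e'
\]
has spread less than $\delta$ and norm less than $D$, so it is zero. Thus $D(\delta)\geq D$.

Conversely, the observation $r(D)/2$ arises from $N=0$ and from $N=D$, with errors $\pm r(D)/2$. Both errors have spread $\rho(y)/2<\delta/2$. Since $y(D)\neq y(0)$, we get $D(\delta)\leq D$.
\end{proof}

Define the recursion
\begin{equation}\label{eq:rec}
\delta_0=\mu,\qquad D_j=D(\delta_j),\qquad \delta_{j+1}=\max_i|D_j|_{m_i},
\end{equation}
which stops when $\delta_{j+1}=0$.

\begin{lemma}\label{lem:count}
The recursion gives integers $\mu=\delta_0>\cdots>\delta_J=0$ and $\mu\leq D_0<\cdots<D_{J-1}=\Omega$, and $D(\delta)=D_j$ for $\delta_{j+1}<\delta\leq\delta_j$. Moreover,
\begin{equation}\label{eq:J}
J\leq(2^L-1)\Bigl(2+\log\frac{\Omega}{\mu}\Bigr)\leq(L+1)2^L\log M.
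\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:range}, $\delta_{j+1}=\rho(y(D_j))<\delta_j$. The vector $y(D_j)$ stays feasible in (\ref{eq:min}) as long as $\delta>\delta_{j+1}$, so $D(\delta)=D_j$ on $(\delta_{j+1},\delta_j]$. If $\delta_{j+1}>0$, both minimizers become infeasible at $\delta=\delta_{j+1}$, so $D_{j+1}>D_j$. If $\delta_{j+1}=0$, then $D_j$ is a common multiple of the moduli, and $D_j\leq\Omega$ forces equality. Also, $D_0\geq\mu$ because every nonzero vector of $\Lambda$ has norm at least $\mu$.

Let $K=2^L-1$, and suppose that $j+K\leq J-1$. The $K+1$ vectors $r(D_j),\ldots,r(D_{j+K})$ lie in $[0,\delta_j)^L$. For each of them, record the set of coordinates that are at least $\delta_j/2$. Each vector has a zero entry, so only $K$ sets can occur. Hence there are indices $j\leq l<l'\leq j+K$ with $\|r(D_{l'})-r(D_l)\|<\delta_j/2$. The vector
\[
y=y(D_{l'})-y(D_l)=(D_{l'}-D_l)\one-\bigl(r(D_{l'})-r(D_l)\bigr)
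\]
is nonzero and has spread less than $\delta_j$. By (\ref{eq:min}), $D_j\leq\|y\|<D_{j+K}-D_j+\mu/2$, that is,
\[
D_{j+K}-\mu/2>2(D_j-\mu/2).
\]
Let $q=\lfloor(J-1)/K\rfloor$. Starting from $D_0-\mu/2\geq\mu/2$, we obtain $2^q\mu/2\leq\Omega$. Now (\ref{eq:J}) follows from $J\leq(q+1)K$ and $\Omega/\mu\leq M^{L-1}$.
\end{proof}

Call a lattice $\cG\subset\R^L$ of full rank \emph{sparse} if every closed axis-parallel cube of side $1/4$ contains at most $2^L$ of its points. For $A,B>0$, define the invertible linear map
\begin{equation}\label{eq:Phi}
\Phi_{A,B}(y)=\Bigl(\frac{y_1-y_L}{A},\ldots,\frac{y_{L-1}-y_L}{A},\frac{y_L}{B}\Bigr).
\end{equation}

\begin{lemma}\label{lem:sparse}
If $0<\delta\leq\mu\leq D\leq D(\delta)$, then $\Phi_{\delta,D}(\Lambda)$ is sparse.
\end{lemma}
\begin{proof}
Let $y\in\Lambda$ satisfy $\|\Phi_{\delta,D}(y)\|\leq1/4$. Then $\rho(y)\leq\delta/2$ and $\|y\|\leq(D+\delta)/4<D$, so $y=0$ by Lemma \ref{lem:range}. Thus each cube of side $1/4$ contains at most one point.
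\end{proof}

The allowance of $2^L$ points per cube will be needed in Section \ref{sec:non}. We attach two tables to a sparse lattice $\cG$. The table $\cZ$ contains one vector of least Euclidean norm from each of the $4^L$ cosets of $4\cG$ in $\cG$. The second table is
\[
\cT=\{g\in\cG:\ \|g\|_2\leq4\sqrt L\}.
\]
The following lemma adapts the methods of \cite{MV,DPV}.

\begin{lemma}\label{lem:search}
Let $\cG$ be a sparse rational lattice.
\begin{enumerate}
\item[(a)] We have $|\cT|=2^{O(L)}$. Both tables can be computed in time $2^{O(L)}$ times a polynomial in the length of a given basis.
\item[(b)] Let $c\in\R^L$, and let $w$ be the output of the nearest-plane algorithm for $c$. For $i=2L+3,2L+2,\ldots,0$, replace $w$ by a point of $w+2^i\cZ$ that is closest to $c$ in the Euclidean norm. At the end, every $g\in\cG$ with $\|g-c\|\leq2$ lies in $w+\cT$.
\end{enumerate}
\end{lemma}
\begin{proof}
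Let $\cV=\{x:\|x\|_2\leq\|x-g\|_2\mbox{ for all }g\in\cG\}$ be the Voronoi cell, which is a symmetric convex polytope. A lattice point in $3\cV$ is interior to $4\cV$, the Voronoi cell of $4\cG$. It is therefore the unique shortest vector of its coset, and
\begin{equation}\label{eq:3V}
\cG\cap3\cV\subseteq\cZ.
\end{equation}

(a) Tile $\R^L$ by cubes of side $1/4$. The cubes that meet $\cT$ lie in the ball of radius $17\sqrt L/4$. A ball of radius $\sqrt L$ has volume at most $(2\pi\mathrm{e})^{L/2}$, so $|\cT|\leq2^L17^L(2\pi\mathrm{e})^{L/2}$.

The table $\cZ$ is obtained from $4^L$ applications of Proposition \ref{pr:tools}(b). To obtain $\cT$, consider a nonzero $g\in\cG$, and choose $\theta\in(0,1)$ with $\theta g$ on the boundary of $\cV$. There is a nonzero $z\in\cG$ with $\|\theta g-z\|_2=\|\theta g\|_2$. Then $\theta g-z\in\cV$, so $z\in2\cV$, and $z\in\cZ$ by (\ref{eq:3V}). Moreover,
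\[
\|g-z\|_2^2=\|g\|_2^2-(\theta^{-1}-1)\|z\|_2^2<\|g\|_2^2.
\]
By induction on the norm, every point of $\cT$ can be reached from $0$ by adding elements of $\cZ$ without leaving $\cT$. A breadth-first search thus lists $\cT$ after examining $4^L|\cT|$ sums.

(b) Suppose that $g\in\cG$ and $\|g-c\|\leq2$, so that $\|g-c\|_2\leq2\sqrt L$. The initial point satisfies $\|c-w\|_2\leq2^{L/2}\cdot2\sqrt L\leq2^{L+1}$. Every nonzero $z\in\cG$ has $\|z\|>2^{-L-2}$, since otherwise $0,z,\ldots,2^Lz$ would lie in one cube of side $1/4$. Hence $\cV$ contains the Euclidean ball of radius $2^{-L-3}$, and initially $c-w\in2^{2L+4}\cV$.

Assume that $c-w\in2^{i+1}\cV$ before step $i$. Then $x=(c-w)/2^i$ lies in $2\cV$. A lattice point $z$ closest to $x$ satisfies $x-z\in\cV$, so it lies in $3\cV$ and hence in $\cZ$. Minimizing over $\cZ$ therefore yields a closest point of the whole lattice, and $c-w\in2^i\cV$ after the step. The final $w$ is thus a lattice point closest to $c$, and $\|g-w\|_2\leq2\|g-c\|_2\leq4\sqrt L$.
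\end{proof}

Algorithm \ref{alg:levels} computes the trade-off. It keeps its working range $D$ at or below the true dynamic range, so that it only ever searches sparse lattices.

\begin{algorithm}[H]
\caption{All levels of the trade-off}\label{alg:levels}
\begin{algorithmic}[1]
\State Set $j=0$, $\delta_0=\mu$ and $D=\mu$.
\State Compute the table $\cT$ of the lattice $\Phi_{\delta_j,D}(\Lambda)$, and the set
\[
Y=\{y\in\Phi_{\delta_j,D}^{-1}(\cT):\ y\neq0,\ \rho(y)<\delta_j,\ \|y\|\leq2D\}.
\]
\State If $Y$ is empty, double $D$ and return to Step 2.
\State Take $y\in Y$ of least norm, and output $D_j=\|y\|$ and $\delta_{j+1}=\rho(y)$.
\State If $\delta_{j+1}=0$, stop. Otherwise increase $j$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:dec} reconstructs at level $j$. It uses a reduced basis and the tables $\cZ,\cT$ of the lattice $\Phi_{\delta_j,D_j}(\Lambda)$, all of which are computed in advance.

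\begin{algorithm}[H]
\caption{Folding integers at level $j$}\label{alg:dec}
\begin{algorithmic}[1]
\State Set $c=\bigl((\tilde r_L-\tilde r_1)/\delta_j,\ldots,(\tilde r_L-\tilde r_{L-1})/\delta_j,\,0\bigr)$.
\State Compute $w$ from $c$ as in Lemma \ref{lem:search}(b).
\State Among the vectors $y\in\Phi_{\delta_j,D_j}^{-1}(w+\cT)$, find the one with $0\leq y_i<D_j$ for all $i$ and
\[
-\delta_j/2\leq(y_i+\tilde r_i)-(y_l+\tilde r_l)<\delta_j/2\qquad\mbox{for all }i<l.
\]
\State Output $\hat n_i=y_i/m_i$ for $1\leq i\leq L$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $m_1,\ldots,m_L$ be any integers in $[2,M]$, and let $\delta_j$ and $D_j$ be given by (\ref{eq:rec}).
\begin{enumerate}
\item[(a)] Under condition (\ref{eq:cond}) with $\delta_{j+1}<\delta\leq\delta_j$, the dynamic range is exactly $D_j$. There are at most $(L+1)2^L\log M$ levels.
\item[(b)] Algorithm \ref{alg:levels} computes all pairs $(\delta_j,D_j)$ in time $2^{O(L)}(\log M)^{O(1)}$.
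\item[(c)] If $0\leq N<D_j$ and (\ref{eq:cond}) holds with $\delta=\delta_j$, then Algorithm \ref{alg:dec} returns $\hat n_i=n_i$ for all $i$. It stores $2^{O(L)}$ numbers and performs $2^{O(L)}$ arithmetic operations, independently of $M$ and $j$. Its precomputation takes time $2^{O(L)}(\log M)^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Lemma \ref{lem:count}.

(b) Any $y\in\Lambda$ with $\rho(y)<\delta_j$ and $\|y\|\leq2D$ satisfies $\|\Phi_{\delta_j,D}(y)\|\leq2$, so its image lies in $\cT$. Thus $Y$ consists of all nonzero lattice vectors with these two properties. By Lemma \ref{lem:range}, an empty $Y$ means that $D(\delta_j)>2D$, and a nonempty $Y$ gives the correct output in Step 4.

It follows that $\mu\leq D\leq D(\delta_j)$ at every visit to Step 2. Indeed, this is true at the start, doubling preserves it, and $D(\delta_j)$ increases with $j$. By Lemmas \ref{lem:sparse} and \ref{lem:search}(a), each visit takes time $2^{O(L)}(\log M)^{O(1)}$. There are at most $J+\log(\Omega/\mu)$ visits, and (\ref{eq:J}) gives the claim.

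(c) Let $y=y(N)$. Since $y+\tilde r=N\one+e$, this vector passes the test in Step 3, and
\[
\Phi_{\delta_j,D_j}(y)-c=\Bigl(\frac{e_1-e_L}{\delta_j},\ldots,\frac{e_{L-1}-e_L}{\delta_j},\frac{y_L}{D_j}\Bigr)
\]
has norm at most $1$. By Lemmas \ref{lem:sparse} and \ref{lem:search}(b), $y$ is among the vectors tested. If $y'$ also passes, then $\|y-y'\|<D_j$ and $\rho(y-y')<\delta_j$, so $y'=y$ by Lemma \ref{lem:range}. Step 2 uses $O(L^24^L)$ operations and Step 3 uses $O(L^2|\cT|)$. The remaining bounds follow from Lemma \ref{lem:search}(a) and Proposition \ref{pr:tools}(a).
\end{proof}

\begin{corollary}
If $0\leq N<D_j$ and $|e_i|\leq\tau<\delta_j/4$ for all $i$, then the estimate $\hat N=L^{-1}\sum_i(\hat n_im_i+\tilde r_i)$ obtained from Algorithm \ref{alg:dec} satisfies $|\hat N-N|\leq\tau$.
\end{corollary}
\begin{proof}
Condition (\ref{eq:cond}) holds with $\delta=\delta_j$. Hence $\hat n_i=n_i$, and $\hat N-N$ is the mean of the errors.
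\end{proof}

\begin{remark}
For $L=2$, the $\delta_j$ in (\ref{eq:rec}) are the remainders of the Euclidean algorithm \cite[Theorem 4]{XHYX}, so the error conditions and ranges are those of Proposition \ref{pr:two}. The search in that proposition, over sets that grow with the moduli, is replaced by a bounded number of operations. Our proofs do not use that $N$ is an integer. After scaling, they therefore also cover real $N$ and moduli with a common real factor, which is the setting of \cite[Theorem 4]{XXH}.
\end{remark}

\begin{example}
Table \ref{tab} lists the levels for the moduli $110$, $130$ and $170$. For instance, $r(D_1)=r(550)=(0,30,40)$ gives $\delta_2=40$. However these moduli are divided into two groups, one group has greatest common divisor $10$. The cascade of \cite[Corollary 3]{XXH} therefore guarantees only $\tau<2.5$, for any range.
\begin{table}[h]
\centering
\caption{The trade-off for the moduli $110$, $130$ and $170$.}\label{tab}
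\begin{tabular}{lccccc}
\hline
level $j$ & 0&1&2&3&4\\ \hline
$\delta_j$ & 110&60&40&30&10\\
robustness bound $\delta_j/4$ & 27.5&15&10&7.5&2.5\\
dynamic range $D_j$ & 170&550&680&2210&24310\\ \hline
\end{tabular}
\end{table}
\end{example}

\section{Lower Bounds for Multi-Modular Systems}\label{sec:lower}

We now examine the exponential dependence on $L$ in Theorem \ref{th:main}. We first show that any rational lattice can be approximated by $\Phi_{A,B}(\Lambda)$, at many scales $(A,B)$ at once. Three choices of that lattice then give three lower bounds.

\subsection{Moduli with Prescribed Geometry}

In this subsection, $G$ is a nonsingular rational $L\times L$ matrix and $\varepsilon\in(0,1/2]$ is rational. The symbol $\poly$ denotes a quantity bounded by a fixed polynomial in the encoding length of $G$ and $\varepsilon$. Fix an integer $R\leq2^{\poly}$ with $\|G\|,\|G^{-1}\|\leq R/2$. We write points of $\R^L$ as $(x,t)$, with $x\in\R^{L-1}$, and use the shears and dilations
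\[
u_\beta(x,t)=(x-t\beta,\,t),\qquad d_{a,b}(x,t)=(ax,\,t/b).
\]
They satisfy
\begin{equation}\label{eq:comm}
u_\beta u_{\beta'}=u_{\beta+\beta'},\qquad u_\beta\, d_{a,b}=d_{a,b}\,u_{\beta/(ab)}.
\end{equation}

\begin{lemma}\label{lem:steer}
Let $H$ be a real $L\times L$ matrix with $\|H\|,\|H^{-1}\|\leq R$. There are $a,b\in[1/\varepsilon,2^{\poly}]$, a vector $\beta$ and a matrix $E$, with $\|\beta\|,\|E\|\leq\varepsilon$, such that
\[
d_{a,b}\,u_\beta\, H\Z^L=(I+E)G\Z^L.
\]
The bound $2^{\poly}$ does not depend on $H$. For $H=I$, these data are rational and computable in polynomial time.
\end{lemma}
\begin{proof}
Let $\Pi=\diag(1,\ldots,1,0)$. Round $H$ to a rational matrix $\tilde H$ of length $\poly$ with $\|\tilde H-H\|\leq\varepsilon/(4R)$. The matrix $X=G^{-1}\Pi\tilde H$ is singular and rational. We first approximate a large multiple of $X$ by a unimodular matrix.

Let $q\leq2^{\poly}$ be a positive common denominator of the entries of $X$. The last diagonal entry of the Smith form of $qX$ is zero. Shifting the columns of that form cyclically gives $qX=U_1SU_2$, where $S$ is a strictly upper triangular integer matrix and $U_1,U_2$ are unimodular. By Proposition \ref{pr:tools}(c), all three have length $\poly$. Let $I'=\diag(\pm1,1,\ldots,1)$ and $U_0=U_1I'U_2$. For every positive multiple $a$ of $q$, the integer matrix
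\[
V=aX+U_0=U_1\bigl((a/q)S+I'\bigr)U_2
\]
has determinant $\det U_0=\pm1$. Choose the sign in $I'$ so that $\det V$ has the sign of $\det H/\det G$. Let $a$ be the least multiple of $q$ that is at least $\max\bigl(4R^2\|U_0\|,(2R^2)^L\bigr)/\varepsilon$. Then $1/\varepsilon\leq a\leq2^{\poly}$.

The matrix
\[
W=a^{-1}GVH^{-1}=\Pi+\Pi(\tilde H-H)H^{-1}+a^{-1}GU_0H^{-1}
\]
is nonsingular and satisfies $\|W-\Pi\|\leq\varepsilon/2$. Let $K=I+(W-\Pi)\Pi$, which is $W$ with its last column replaced by that of $I$. Then $\|K-I\|\leq\varepsilon/2$, so $\|K^{-1}\|\leq2$, and $E=K^{-1}-I$ has norm at most $\varepsilon$.

The first $L-1$ columns of $K^{-1}W$ are those of $I$. Write its last column as $(-\beta,\gamma)$. This column has norm at most $\varepsilon$, and $\gamma\neq0$. With $b=1/(a\gamma)$ we get $aK^{-1}W=d_{a,b}u_\beta$, and hence
\[
d_{a,b}\,u_\beta\, H=K^{-1}GV=(I+E)GV.
\]
Since $V\Z^L=\Z^L$, this is the required identity of lattices. Taking determinants gives
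\[
b=a^{L-1}\frac{\det K\,\det H}{\det G\,\det V}.
\]
The fraction is positive by the choice of sign. It lies between $(2R^2)^{-L}$ and $(2R^2)^L$, because the operator norm bounds all eigenvalues. Thus $1/\varepsilon\leq b\leq2^{\poly}$. For $H=I$, every step is a polynomial-time computation with rational matrices.
\end{proof}

For $x\in\R^{L-1}$, let $\nu(x)=\rho((x,0))$. This is a norm, and $\|x\|\leq\nu(x)\leq2\|x\|$.

\begin{lemma}\label{lem:real}
There is an integer $p\leq\poly$ with the following property. For all positive integers $k$ and $M$ with $\log M\geq kp$, there are pairwise co-prime moduli $m_1,\ldots,m_L\in[M/4,M]$, scales $A_s,B_s>0$ and matrices $E_s$ with $\|E_s\|\leq\varepsilon$ such that
\begin{equation}\label{eq:real}
\Phi_{A_s,B_s}(\Lambda)=(I+E_s)G\Z^L,\qquad A_s\leq\varepsilon A_{s-1},\qquad B_s\geq B_{s-1}/\varepsilon
\end{equation}
for $1\leq s\leq k$, where $A_0=B_0=m_L$. For $k=1$, they are computable in time polynomial in $\log M$ and the length of $G$ and $\varepsilon$.

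Say that $y\in\Lambda$ \emph{corresponds} to $g=(x,t)\in G\Z^L$ at scale $s$ if $\Phi_{A_s,B_s}(y)=(I+E_s)g$. In that case,
\begin{equation}\label{eq:transfer}
\Bigl|\frac{\rho(y)}{A_s}-\nu(x)\Bigr|\leq2\varepsilon\|g\|,\qquad
\Bigl|\frac{\|y\|}{B_s}-|t|\Bigr|\leq2\varepsilon\|g\|,\qquad
\|g\|\leq2\max\Bigl(\frac{\rho(y)}{A_s},\frac{\|y\|}{B_s}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Put $\eta=\varepsilon/16$, and apply Lemma \ref{lem:steer} with $\eta$ in place of $\varepsilon$, $k$ times in succession. Start with $H_0=I$. Step $s$ is applied to $H_{s-1}$ and yields $a_s,b_s,\beta_s$ and $H_s=(I+E'_s)G$. Since $\|H_s\|,\|H_s^{-1}\|\leq R$, the process can continue with the same bounds. Define
\[
\hat a_s=\prod_{l\leq s}a_l,\qquad \hat b_s=\prod_{l\leq s}b_l,\qquad
\alpha^{(s)}=\sum_{l\leq s}\frac{\beta_l}{\hat a_{l-1}\hat b_{l-1}}.
\]
Induction with (\ref{eq:comm}) gives $d_{\hat a_s,\hat b_s}u_{\alpha^{(s)}}\Z^L=H_s\Z^L$. Since $a_lb_l\geq2$, summing a geometric series gives
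\[
\hat a_s\hat b_s\|\alpha^{(k)}-\alpha^{(s)}\|\leq2\eta\qquad(0\leq s\leq k).
\]

Set $m_L=\lfloor M/2\rfloor$. For $i=1,\ldots,L-1$, let $m_i$ be the least integer that is at least $m_L/(1+\alpha_i^{(k)})$ and is co-prime to the moduli already chosen. By Proposition \ref{pr:tools}(e), it exceeds that value by $O((L\log M)^2)$. Hence the vector $\alpha$ with entries $\alpha_i=m_L/m_i-1$ satisfies
\[
\|\alpha-\alpha^{(k)}\|=O\bigl((L\log M)^2/M\bigr).
\]
As $\hat a_k\hat b_k\leq2^{k\cdot\poly}$, there is $p\leq\poly$ for which this is at most $\eta/(\hat a_k\hat b_k)$ whenever $\log M\geq kp$. Then $\theta_s=\hat a_s\hat b_s(\alpha-\alpha^{(s)})$ has norm at most $3\eta$ for $0\leq s\leq k$. In particular $\|\alpha\|\leq3\eta$. So the matrix $C=\diag(m_1,\ldots,m_L)/m_L$ satisfies $\|C-I\|\leq6\eta$, and the moduli lie in $[M/4,M]$.

Let $y=(n_1m_1,\ldots,n_Lm_L)\in\Lambda$. The vector $z=(n_1-n_L,\ldots,n_{L-1}-n_L,n_L)$ runs through $\Z^L$ as $y$ runs through $\Lambda$, and $y_i-y_L=m_i(z_i-z_L\alpha_i)$ for $i<L$. With $A_s=m_L/\hat a_s$ and $B_s=m_L\hat b_s$, we obtain
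\[
\Phi_{A_s,B_s}(y)=C\,d_{\hat a_s,\hat b_s}u_\alpha z=C\,u_{\theta_s}\,d_{\hat a_s,\hat b_s}u_{\alpha^{(s)}}z.
\]
Thus (\ref{eq:real}) holds with $I+E_s=Cu_{\theta_s}(I+E'_s)$, and
\[
\|E_s\|\leq(1+6\eta)(1+3\eta)(1+\eta)-1\leq16\eta=\varepsilon.
\]
For $k=1$, the construction consists of one application of Lemma \ref{lem:steer} with $H=I$ and polynomially many co-primality tests.

It remains to prove (\ref{eq:transfer}). Write $\Phi_{A_s,B_s}(y)=(x',t')$, so that $\|(x',t')-g\|\leq\varepsilon\|g\|$. The first inequality follows from $\rho(y)/A_s=\nu(x')$. For the second, $\|y\|/B_s$ differs from $|t'|$ by at most
\[
(A_s/B_s)\|x'\|\leq\varepsilon^2(1+\varepsilon)\|g\|\leq\varepsilon\|g\|.
\]
The third follows from $\|(I+E_s)^{-1}\|\leq2$.
\end{proof}

\subsection{The Number of Levels}

\begin{theorem}\label{th:levels}
There is an absolute constant $c$ such that, for all integers $L\geq2$ and $M$ with $\log M\geq L^c$, some pairwise co-prime moduli $m_1,\ldots,m_L\in[M/4,M]$ have
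\[
J\geq\frac{2^L}{L^c}\log M.
\]
\end{theorem}
\begin{proof}
Let $n=L-2$, $w=\lfloor n/2\rfloor$ and $\psi(v)=\sum_{i=1}^n2^{-i-3}v_i$. Let $G\Z^L$ be the lattice of all points $(x,t)$ of the form
\[
x=\Bigl(v,\ \tfrac32h+\psi(v)+4l\Bigr),\qquad t=h-\psi(v),
\]
where $v\in\Z^n$, $h,l\in\Z$ and $\sum_iv_i\equiv hw\pmod{n+1}$. It has full rank and a basis of length $L^{O(1)}$. For each $v\in\{0,1\}^n$ with exactly $w$ ones, let $g_v$ be the point with $h=1$ and $l=0$. At this point,
\begin{equation}\label{eq:good}
\nu(x)=\tfrac32+\psi(v),\qquad t=1-\psi(v).
\end{equation}
These values $\psi(v)$ are distinct multiples of $2^{-L-1}$ in $[0,1/8)$.

We claim that the points $\pm g_v$ are the only nonzero lattice points with $\nu(x)<2$ and $|t|<7/4$. The first inequality forces $v\in\{0,1\}^n$ or $-v\in\{0,1\}^n$. Hence $|\psi(v)|<1/8$, and the second inequality gives $|h|\leq1$. If $h=0$, the congruence gives $v=0$, and then $l=0$. If $h=1$, then $l=0$ and the last coordinate of $x$ exceeds $1$. So $v$ has no entry $-1$, and by the congruence it has exactly $w$ ones. The case $h=-1$ is symmetric, which proves the claim.

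Apply Lemma \ref{lem:real} with $\varepsilon=2^{-L-6}$ and $k=\lfloor(\log M)/p\rfloor$, where $p=L^{O(1)}$. Fix a scale $s$, and let $y_v\in\Lambda$ correspond to $g_v$. Since $\|g_v\|<2$, the numbers $\rho(y_v)/A_s$ and $\|y_v\|/B_s$ are within $4\varepsilon$ of the values in (\ref{eq:good}).

Suppose that $y\in\Lambda\setminus\{0\}$ satisfies $\rho(y)\leq\rho(y_v)$ and $\|y\|\leq\|y_v\|$. By (\ref{eq:transfer}), the corresponding point $g=(x,t)$ has $\|g\|\leq4$, and
\[
\nu(x)\leq\tfrac32+\psi(v)+12\varepsilon,\qquad |t|\leq1-\psi(v)+12\varepsilon.
\]
The claim gives $g=\pm g_{v'}$ for some $v'$. By (\ref{eq:good}), $|\psi(v')-\psi(v)|\leq12\varepsilon<2^{-L-1}$. Hence $v'=v$ and $y=\pm y_v$.

Spreads of vectors in $\Lambda$ are integers, and $\rho(y_v)<2A_s\leq2\varepsilon M<\mu$. Lemma \ref{lem:range} therefore gives $D(\rho(y_v)+1)=\|y_v\|$. At one scale, these values are distinct for distinct $v$, because $8\varepsilon<2^{-L-1}$. They lie in $[3B_s/4,5B_s/4]$, and these intervals are disjoint for distinct $s$. Consequently,
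\[
J\geq k\binom{n}{w}\geq\Bigl\lfloor\frac{\log M}{p}\Bigr\rfloor\frac{2^{L-2}}{L-1},
\]
which proves the theorem for a sufficiently large $c$.
\end{proof}

Thus neither the base $2$ nor the factor $\log M$ in Theorem \ref{th:main}(a) can be improved. Any algorithm that lists all levels needs time exponential in $L$, even for moduli with $L^{O(1)}$ bits.

\subsection{The Cost of a Single Level}

\begin{theorem}\label{th:range}
Fix an integer $c\geq1$. Given pairwise co-prime moduli and a rational $\delta\in(0,\mu]$, it is NP-hard to approximate $D(\delta)$ within a factor $2^{L^c}$. Under ETH, this cannot be done in time $2^{o(L)}(\log M)^{O(1)}$.
\end{theorem}
\begin{proof}
An instance of positive one-in-three satisfiability consists of triples of variables from $v_1,\ldots,v_n$. It asks for values in $\{0,1\}$ that give every triple the sum $1$. We may assume that every variable occurs in a triple. The problem is NP-complete \cite{Schaefer}. The standard reduction from 3-SAT has linear size, so ETH excludes time $2^{o(n)}$ \cite{IPZ}.

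Let $L=n+2$ and $P=4\cdot4^{L^c}$. Let $G\Z^L$ be the lattice of all $(v,t)=(v_0,\ldots,v_n,t)\in\Z^L$ such that $v_0$ and the sum of every triple are congruent to $t$ modulo $P$. It contains $P\Z^L$, and a basis is computable by Proposition \ref{pr:tools}(c).

Consider a lattice point with $\nu(v)<2$. After a change of sign, $v\in\{0,1\}^{n+1}$. If $v_0=1$, every triple has sum $1$, so the instance is satisfiable. If $v_0=0$, every triple has sum $0$, so $v=0$ and $P$ divides $t$.

Apply Lemma \ref{lem:real} with $k=1$, $\varepsilon=1/(16P)$ and $M=2^p$, and put $\delta=3A_1/2\leq\mu$. If the instance is satisfiable, there is a lattice point $(v,1)$ with $\nu(v)=\|(v,1)\|=1$. Then (\ref{eq:transfer}) and Lemma \ref{lem:range} give $D(\delta)<2B_1$.

If it is not satisfiable, let $y\in\Lambda$ have $\rho(y)<\delta$ and $\|y\|\leq PB_1/2$. By (\ref{eq:transfer}), the corresponding point $(v,t)$ has norm at most $P$, with $\nu(v)<3/2+1/8$ and $|t|\leq P/2+1/8$. It is therefore zero, and $D(\delta)>PB_1/2$.

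The two cases are separated by the factor $P/4=(2^{L^c})^2$. The reduction takes polynomial time and has $L=n+2$, so both assertions follow.
\end{proof}

\begin{theorem}\label{th:dec}
Fix an integer $\kappa\geq5$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm solves the following problem. The input consists of pairwise co-prime moduli, a rational $\delta\in(0,\mu]$, the exact range $D(\delta)$, and rational erroneous remainders of some $N\in[0,D(\delta))$ with $|e_i|\leq\delta/\kappa$. The output is the folding integers of $N$.
\end{theorem}
\begin{proof}
We reduce from the problem of Proposition \ref{pr:bdd}, at radius $\lambda/(8\kappa)$. Let $\cG\subset\Z^n$ be the lattice, $z$ the target and $v^*$ the closest point. We may assume full rank: adjoining sufficiently large multiples of an integer basis of the orthogonal complement changes neither $\lambda$ nor $v^*$. We divide $\cG$ and $z$ by each of the polynomially many powers of two that could bring $\lambda$ into $[1,2)$. For each choice we run the algorithm within its time bound, and at the end we keep the closest lattice point found. It thus suffices to treat the case $1\leq\lambda<2$, in which $\|z-v^*\|\leq1/(4\kappa)$.

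Let $L=n+2$ and
\[
G\Z^L=\{(v,h,t):\ v\in\cG,\ h,t\in\Z,\ h\equiv t\ (\mathrm{mod}\ 3)\}.
\]
Apply Lemma \ref{lem:real} with $k=1$, $\varepsilon=1/(16\kappa(\|z\|+1))\leq1/80$ and $M=2^p$. Write $A,B$ for $A_1,B_1$, and put $\delta=A/2\leq\mu$.

If $y\in\Lambda$ has $\rho(y)<\delta$ and $\|y\|\leq4B$, then (\ref{eq:transfer}) shows that the corresponding point has $\|(v,h)\|<1$ and $|t|<6$. That point is $0$ or $\pm(0,0,3)$. The vector $y^0$ corresponding to $(0,0,3)$ does satisfy both inequalities. Hence $D(\delta)=\|y^0\|>2B$, and we can compute this number.

Let $y$ correspond to $g=(v^*,1,1)$, and note that $\varepsilon\|g\|\leq1/(16\kappa)$. Put
\[
N=y_L+\lfloor M/8\rfloor,\qquad \tilde r=\lfloor M/8\rfloor\one-A\,(z,1,0).
\]
The vector $\tilde r$ is computable without knowing $v^*$. Since $|y_L-B|\leq B/80$ and $B\geq20M$, we have $0\leq N<2B$. Since $A\leq\varepsilon M$, we have $|y_i-y_L|\leq2A\|g\|\leq M/40$ and $A\|(z,1,0)\|\leq M/80$. Hence $N-y_i$ and $\tilde r_i$ lie in $[0,M/4)$, and $y=y(N)$. The error vector is $e=y-y_L\one-A(z,1,0)$, so
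\[
\|e\|\leq A\bigl(\|v^*-z\|+\varepsilon\|g\|\bigr)\leq\frac{A}{2\kappa}=\frac{\delta}{\kappa}.
\]
The algorithm therefore reveals $y$, and $g=(I+E_1)^{-1}\Phi_{A,B}(y)$ reveals $v^*$.
\end{proof}

\section{Generalization to Non-Uniform Error Bounds}\label{sec:non}

We now adopt the model of \cite{GX}. The errors are integers with $|e_i|\leq\tau_i$, where $\tau=(\tau_1,\ldots,\tau_L)$ is any vector of integers in $[0,M]$. As before, $0\leq\tilde r_i<m_i$. Denote the dynamic range by $D^*(\tau)$.

Call two integers $N,N'\geq0$ \emph{confusable} if $y(N)\neq y(N')$ and $|r_i(N)-r_i(N')|\leq2\tau_i$ for all $i$. These inequalities hold exactly when $N$ and $N'$ have a common observation, as one sees by rounding the midpoint of $r(N)$ and $r(N')$ (see \cite[Lemma 1]{GX}). Hence $D^*(\tau)$ is the least value of $\max(N,N')$ over confusable pairs, and $\mu\leq D^*(\tau)\leq\Omega$.

For large $\tau_i$, a single short vector of $\Lambda$ need not produce a confusable pair, because the remainders may wrap around. The next lemma avoids this difficulty by counting the possible patterns of wrapping. Put $b_i=\min(2\tau_i+1,m_i)$, order the moduli so that $b_L$ is the smallest, and define
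\[
\Psi_D(y)=\Bigl(\frac{y_1-y_L}{b_1},\ldots,\frac{y_{L-1}-y_L}{b_{L-1}},\frac{y_L}{D}\Bigr).
\]

\begin{lemma}\label{lem:sparse2}
If $1\leq D\leq D^*(\tau)$, then $\Psi_D(\Lambda)$ is sparse.
\end{lemma}
\begin{proof}
Let $Y\subset\Lambda$ be a nonempty set whose image lies in a cube of side $1/4$. After subtracting a member with the smallest last coordinate, we may assume that $0\leq y_L\leq D/4$ for all $y\in Y$. As $y$ runs through $Y$, the integer $y_L-y_i$ varies by at most $b_i/4<b_i$, hence by at most $\min(2\tau_i,m_i-1)$. So $q_i(y)=\lfloor(y_L-y_i)/m_i\rfloor$ takes at most two values.

If $|Y|>2^L$, there are distinct $y,y'\in Y$ with $q_i(y)=q_i(y')=q_i$ for all $i$. Let $N=y_L$ and $N'=y'_L$. Since $m_i$ divides $y_i$ and $y'_i$,
\[
r_i(N)=y_L-y_i-q_im_i,\qquad r_i(N')=y'_L-y'_i-q_im_i.
\]
These differ by at most $2\tau_i$, and $y(N)-y(N')=y-y'\neq0$. So $N$ and $N'$ are confusable and less than $D$, a contradiction.
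\end{proof}

\begin{theorem}\label{th:nonuni}
In the integer error model above, the following statements hold.
\begin{enumerate}
\item[(a)] Let $\tau$ be arbitrary, and let a positive integer $D\leq D^*(\tau)$ be given. After a precomputation in time $2^{O(L)}(\log M)^{O(1)}$, the folding integers of any $N\in[0,D)$ can be determined with $2^{O(L)}$ arithmetic operations.
\item[(b)] For arbitrary $\tau$, the range $D^*(\tau)$ is computable in time $L^{O(L)}(\log M)^{O(1)}$.
\item[(c)] If $2\tau_i+2\tau_l<m_i$ for all $i\neq l$, then
\begin{equation}\label{eq:nonmin}
D^*(\tau)=\min\{\|y\|:\ y\in\Lambda\setminus\{0\},\ |y_i-y_l|\leq2\tau_i+2\tau_l\mbox{ for all }i,l\},
\end{equation}
and this value is computable in time $2^{O(L)}(\log M)^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $c_i=(\tilde r_L-\tilde r_i)/b_i$ for $i<L$, and $c_L=0$. The entries of $\Psi_D(y(N))-c$ are $(e_i-e_L)/b_i$ and $y_L(N)/D$. Since $|e_i|\leq\min(\tau_i,m_i-1)<b_i$ and $b_L\leq b_i$, they are at most $2$ in absolute value. Lemmas \ref{lem:sparse2} and \ref{lem:search} give a list of $2^{O(L)}$ vectors of $\Lambda$ that contains $y(N)$. Accept $y$ from the list if the intervals
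\[
[0,D-1],\qquad[y_i,\ y_i+m_i-1],\qquad[y_i+\tilde r_i-\tau_i,\ y_i+\tilde r_i+\tau_i]\qquad(1\leq i\leq L)
\]
have a common point. Their endpoints are integers, so this happens exactly when $y=y(N')$ for an integer $N'\in[0,D)$ that can produce $\tilde r$. As $D\leq D^*(\tau)$, the only accepted vector is $y(N)$.

(b) The number $D^*(\tau)$ is the least $N'$ for which the system
\begin{gather*}
0\leq N\leq N',\qquad 0\leq N-n_im_i\leq m_i-1,\qquad 0\leq N'-n'_im_i\leq m_i-1,\\
|(N'-n'_im_i)-(N-n_im_i)|\leq2\tau_i,\qquad \sum_i(n'_i-n_i)\geq1
\end{gather*}
has an integer solution. There are $2L+2$ variables. Binary search on an upper bound for $N'$ in $[1,\Omega]$, together with Proposition \ref{pr:tools}(d), gives the claim.

(c) If $N<N'$ are confusable, then $y(N')-y(N)$ is feasible in (\ref{eq:nonmin}) and has norm at most $N'$. So the minimum is at most $D^*(\tau)$.

Conversely, let $y$ be a minimizer, with its sign chosen so that $N'=\|y\|=y_q$ for some index $q$. The numbers $r'_i=N'-y_i$ satisfy $r'_q=0$, and $0\leq r'_i\leq2\tau_i+2\tau_q<m_i$ for $i\neq q$. Hence they are the remainders of $N'$. Put $N=\max\bigl(0,\max_l(r'_l-2\tau_l)\bigr)$. The constraints on $y$ give $|N-r'_i|\leq2\tau_i$ for all $i$. In particular $N\leq2\tau_q<\mu\leq N'$, so $r(N)=N\one$ and $y(N)=0$. Thus $N$ and $N'$ are confusable, which proves (\ref{eq:nonmin}).

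To compute the minimum, start from $D=\mu$. Every feasible $y$ with $\|y\|\leq2D$ has $\|\Psi_D(y)\|\leq2$, because here $b_i=2\tau_i+1$ and $\tau_L\leq\tau_i$. Its image therefore lies in the table $\cT$ of $\Psi_D(\Lambda)$. If there is such a $y$, output the least norm. Otherwise double $D$ and repeat. Throughout, $D\leq D^*(\tau)$, so Lemmas \ref{lem:sparse2} and \ref{lem:search}(a) apply to each of the at most $1+L\log M$ rounds.
\end{proof}

\section{Conclusion}\label{sec:con}

For every fixed number of moduli, the trade-off between dynamic range and robustness behaves as it does for two. It has logarithmically many levels, they are computable in polynomial time, and after precomputation each level is decoded with a bounded number of arithmetic operations. As $L$ grows, the largest number of levels is $2^{L+O(\log L)}\log M$ for sufficiently large $M$, and under ETH even one level cannot be computed in time subexponential in $L$.

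We have not optimized the constants in the exponents of the algorithms. Three questions remain open: the exact polynomial factor in the number of levels, whether $L^{O(L)}$ in Theorem \ref{th:nonuni}(b) can be replaced by $2^{O(L)}$, and the cost of reconstruction when unlimited precomputation is allowed, which Theorem \ref{th:dec} does not address.

\end{document}
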